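\documentclass[aip,cha,10pt,twocolumn]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Dav}{\tilde{\mathcal{D}}_\perp}
\newcommand{\Da}{\bar{\mathcal{D}}_\perp}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A short proof of the linear stability criterion for the lossless third-order model of synchronous generators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the necessary and sufficient conditions of Sharafutdinov \emph{et al.} for linear stability in the third-order model. As in the original statement, the grid is lossless and all inertias, damping constants, relaxation times and reactance differences are positive, while the network and the equilibrium are arbitrary. A conserved momentum removes the global phase shift from the spectrum. Sufficiency then rests on one Rayleigh quotient, and necessity on the intermediate value theorem. The argument also closes a gap in the original proof of necessity.
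\end{abstract}

\maketitle

\begin{quotation}
The generators of a power grid must return to synchrony after a small disturbance. Whether they do is decided by the eigenvalues of a large non-symmetric matrix, which couples rotor angles, frequencies and voltages. For damped machines in a lossless grid, the question reduces to the definiteness of two symmetric matrices, one for the angles and one for the voltages. Reductions of this kind have been justified by energy functions, by inertia theorems, or by following the zeros of an analytic function through a homotopy. In this article we show that for the third-order model a few lines of linear algebra are enough, once the common rotation of all machines is removed in a suitable way.
\end{quotation}

\section{Introduction}

Rotor angles and voltage magnitudes in a power grid influence each other, and an operating state can be unstable although each of the two subsystems is stable on its own. The third-order model is a standard description of this interaction.\cite{Mach08} For lossless grids with positive machine parameters, Sharafutdinov, Rydin Gorj\~ao, Matthiae, Faulwasser and Witthaut\cite{Shar18} characterized its linearly stable equilibria by a pair of definiteness conditions. This is Proposition~1 of their article, and their classification of instabilities is built on it. The essential step is the passage from the Jacobian to a symmetric matrix $\vec\Xi$.

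This step has been approached in three ways. The original proof treats complex and real eigenvalues in separate lemmas. Its necessity part infers instability from the fact that the Jacobian is not negative definite, which is not a valid inference (see Section~\ref{sec:example}). A second approach uses the energy of the grid. As the dissipation is only semi-definite, convergence is obtained from an invariance principle,\cite{Trip16} and the converse needs another argument. For a two-axis model, Nishino, Onishi and Ishizaki\cite{Nish25} take it from the inertia theorem of Ostrowski and Schneider.\cite{Ostr62} The third approach is the closest to ours. Ba\v{c}i\'c \emph{et al.}\cite{Baci26} treat lossless grids with a broad class of inverters, by an argument that carries over to the third-order model. They divide the characteristic function by its trivial zero, deform the devices through a homotopy, and show that no zero crosses the imaginary axis or escapes to infinity. Degenerate equilibria are handled separately.

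The aim of this paper is a simpler proof of the full criterion of Ref.~\onlinecite{Shar18}, under the same assumptions. We restrict the Jacobian to the hyperplane on which a conserved momentum vanishes. This removes exactly one zero eigenvalue, whether or not the equilibrium is degenerate. A single quotient then deals with all real, complex and zero eigenvalues in the closed right half-plane, and the converse takes place on the real axis. Apart from elementary linear algebra, we use only the intermediate value theorem and the continuity of the largest eigenvalue of a symmetric matrix.

The ingredients are classical, and our contribution is their combination. That the stiffness of a damped system decides its stability is the Kelvin--Tait--Chetaev principle.\cite{Zaja64,Bern95} Testing a quadratic eigenvalue problem against its own eigenvector is standard\cite{Tiss01} and is also done in Refs.~\onlinecite{Shar18} and \onlinecite{Baci26}. Following an extreme eigenvalue along the real axis is familiar from energy principles for dissipative systems.\cite{Bars69} The conservation law comes from the usual summation of the swing equations. The matrix $\vec\Xi$ and its splitting by Schur complements\cite{Zhan05} are taken from Ref.~\onlinecite{Shar18}, and our matrix $\vec Z$ corresponds to the inverse device transfer function of Ref.~\onlinecite{Baci26}. No result of these works is assumed.

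Section~\ref{sec:model} fixes the model. Section~\ref{sec:linear} reduces stability to the definiteness of $\vec\Xi$, and Section~\ref{sec:routes} derives both versions of the criterion. Section~\ref{sec:example} treats two machines, and Section~\ref{sec:conclusion} concludes.

\section{The third-order model and its equilibria}
\label{sec:model}

Each machine $j=1,\ldots,N$ has a rotor angle $\delta_j$, a frequency $\omega_j$ and a transient voltage $E_j$. In a lossless grid they obey\cite{Mach08,Shar18}
\begin{align}
 \dot\delta_j &= \omega_j, \nonumber\\
 M_j\dot\omega_j &= P_j^m-D_j\omega_j
   +\sum_{\ell}E_jE_\ell B_{j,\ell}\sin(\delta_\ell-\delta_j), \label{eq:model}\\
 T_j\dot E_j &= E_j^f-E_j
   +(X_j-X_j')\sum_{\ell}E_\ell B_{j,\ell}\cos(\delta_\ell-\delta_j). \nonumber
\end{align}
The input powers $P_j^m$ and the field voltages $E_j^f$ are constant. The inertias $M_j$, the damping constants $D_j$, the relaxation times $T_j$ and the reactance differences $X_j-X_j'$ are strictly positive throughout. We collect them in the diagonal matrices $\vec M$, $\vec D$, $\vec T$ and $\vec X$. Of the susceptances we require only $B_{j,\ell}=B_{\ell,j}\in\mathbb{R}$.

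By an equilibrium we mean a synchronous solution
\[
 \delta_j(t)=\Omega t+\delta_j^\circ,\qquad
 \omega_j(t)=\Omega,\qquad E_j(t)=E_j^\circ
\]
of \eqref{eq:model}. We fix an arbitrary one.

\section{Linear stability analysis}
\label{sec:linear}

Let $\vec\xi$, $\vec\nu$ and $\vec\epsilon$ be the deviations of the angles, frequencies and voltages from the equilibrium. To first order, \eqref{eq:model} becomes
\begin{equation}
\begin{aligned}
 \dot{\vec\xi}&=\vec\nu,\\
 \vec M\dot{\vec\nu}+\vec D\vec\nu&=-\vec\Lambda\vec\xi+\vec A^\top\vec\epsilon,\\
 \vec X^{-1}\vec T\dot{\vec\epsilon}&=\vec A\vec\xi+(\vec H-\vec X^{-1})\vec\epsilon .
\end{aligned}
\label{eq:linear}
\end{equation}
The coefficient matrices have the entries
\begin{align*}
 H_{j,\ell}&=B_{j,\ell}\cos(\delta_\ell^\circ-\delta_j^\circ)
   &&\text{for all } j,\ell,\\
 \Lambda_{j,\ell}&=-E_j^\circ E_\ell^\circ B_{j,\ell}\cos(\delta_\ell^\circ-\delta_j^\circ)
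   &&\text{for } j\neq\ell,\\
 A_{j,\ell}&=-E_\ell^\circ B_{j,\ell}\sin(\delta_\ell^\circ-\delta_j^\circ)
   &&\text{for } j\neq\ell,
\end{align*}
and the diagonals of $\vec\Lambda$ and $\vec A$ are such that every row sums to zero. With $\vec 1=(1,\ldots,1)^\top$ we thus have
\begin{equation}
 \vec\Lambda=\vec\Lambda^\top,\quad \vec H=\vec H^\top,\quad
 \vec\Lambda\vec 1=\vec A\vec 1=\vec 0 .
 \label{eq:structure}
\end{equation}
Nothing else about the network enters the proof.

We write \eqref{eq:linear} as $\dot{\vec z}=\vec J\vec z$ for the column vector $\vec z=(\vec\xi,\vec\nu,\vec\epsilon)$, which defines the Jacobian $\vec J$. The global phase shift $(\vec 1,\vec 0,\vec 0)$ lies in its kernel. Stability is defined, as in Ref.~\onlinecite{Shar18}, by discarding the corresponding eigenvalue once.

\begin{defn}
Let $\mu_1=0,\mu_2,\ldots,\mu_{3N}$ be the eigenvalues of $\vec J$, listed with algebraic multiplicity. We call $\mu_2,\ldots,\mu_{3N}$ the nontrivial eigenvalues, even if some of them are zero. The equilibrium is linearly stable if they all have negative real part.
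\end{defn}

For vectors $\vec x=(\vec\xi,\vec\epsilon)$ of angles and voltages, the phase shift is $\vec u=(\vec 1,\vec 0)$. We set
\[
 \Da=\{\vec\xi\in\mathbb{R}^N \mid \vec 1^\top\vec\xi=0\},\qquad
 \Dav=\Da\times\mathbb{R}^N,
\]
so that $\Dav$ is the orthogonal complement of $\vec u$, and
\begin{align*}
 \vec\Xi&=\begin{pmatrix}-\vec\Lambda&\vec A^\top\\ \vec A&\vec H-\vec X^{-1}\end{pmatrix},\\
 \vec Z(\mu)&=\begin{pmatrix}\vec D+\mu\vec M&\vec 0\\ \vec 0&\vec X^{-1}\vec T\end{pmatrix}.
\end{align*}
By \eqref{eq:structure}, $\vec\Xi$ is real symmetric and $\vec\Xi\vec u=\vec 0$. The first lemma describes the nontrivial eigenvalues in these terms.

\begin{lemma}
\label{lem:eig}
A number $\mu\in\mathbb{C}$ is a nontrivial eigenvalue if and only if some nonzero $\vec x\in\mathbb{C}^{2N}$ satisfies
\begin{subequations}
\begin{align}
 \vec\Xi\vec x&=\mu\vec Z(\mu)\vec x, \label{eq:pencil}\\
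 \vec u^\top\vec Z(\mu)\vec x&=0. \label{eq:side}
\end{align}
\end{subequations}
For $\mu\neq0$, the first equation implies the second.
\end{lemma}

\begin{proof}
The momentum $p(\vec z)=\vec 1^\top(\vec D\vec\xi+\vec M\vec\nu)$ is conserved: by \eqref{eq:linear} and \eqref{eq:structure},
\[
 p(\vec J\vec z)=\vec 1^\top(-\vec\Lambda\vec\xi+\vec A^\top\vec\epsilon)=0 .
\]
So $\vec J$ maps $\mathbb{C}^{3N}$ into the hyperplane $W=\ker p$. In a basis that begins with a basis of $W$, the last row of $\vec J$ vanishes. Hence the nontrivial eigenvalues are exactly the eigenvalues of $\vec J$ on $W$.

By \eqref{eq:linear}, $\vec J\vec z=\mu\vec z$ is equivalent to $\vec\nu=\mu\vec\xi$ together with \eqref{eq:pencil} for $\vec x=(\vec\xi,\vec\epsilon)$. Given $\vec\nu=\mu\vec\xi$, we have $p(\vec z)=\vec u^\top\vec Z(\mu)\vec x$, and $\vec z\neq\vec 0$ exactly when $\vec x\neq\vec 0$. The last claim follows from $\vec u^\top\vec\Xi=\vec 0^\top$.
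\end{proof}

\begin{lemma}
\label{lem:stab}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The equilibrium is linearly stable.
\item[(ii)] No nontrivial eigenvalue lies in $[0,\infty)$.
\item[(iii)] $\vec\Xi$ is negative definite on $\Dav$; that is, $\vec\Xi$ is negative semi-definite and $\vec u$ spans its kernel.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (i) implies (ii).

(ii) $\Rightarrow$ (iii). By Lemma~\ref{lem:eig}, the real symmetric matrix $\vec\Xi-s\vec Z(s)$ is nonsingular for every $s>0$. Its largest eigenvalue is continuous in $s$ and negative for large $s$, hence negative for all $s>0$. Letting $s\to0$ shows that $\vec\Xi$ is negative semi-definite. By Lemma~\ref{lem:eig} with $\mu=0$, the kernel of $\vec\Xi$ meets the hyperplane \eqref{eq:side} only in $\vec 0$. It therefore has dimension at most one and is spanned by $\vec u$.

(iii) $\Rightarrow$ (i). Suppose that $\mu$ is a nontrivial eigenvalue with $\Re(\mu)\ge0$, and take $\vec x$ from Lemma~\ref{lem:eig}. The matrix $\vec Z(\mu)$ is diagonal, and its diagonal entries have positive real part. In particular $\vec u^\top\vec Z(\mu)\vec u\neq0$, so $\vec x$ is not a multiple of $\vec u$ by \eqref{eq:side}. Multiplying \eqref{eq:pencil} by the conjugate transpose $\vec x^\dagger$ gives
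\begin{equation}
 \mu=\frac{\vec x^\dagger\vec\Xi\vec x}{\vec x^\dagger\vec Z(\mu)\vec x}.
 \label{eq:rayleigh}
\end{equation}
The numerator is real and negative by (iii), and the denominator has positive real part. Thus $\Re(\mu)<0$, a contradiction.
\end{proof}

The choice of the hyperplane is what keeps the argument short. The hyperplane $\vec 1^\top\vec\xi=0$ used in Ref.~\onlinecite{Shar18} is not invariant under $\vec J$, whereas $W$ contains the whole range of $\vec J$. Condition \eqref{eq:side} therefore accounts for the multiplicity of the zero eigenvalue, and neither Jordan blocks nor a deflated determinant have to be examined. Equation \eqref{eq:rayleigh} covers the whole closed right half-plane. No separate lemma on oscillatory modes is needed, and no zeros have to be bounded or counted.

\section{Rotor-angle and voltage stability}
\label{sec:routes}

It remains to separate the angles from the voltages. The result is Proposition~1 of Ref.~\onlinecite{Shar18}, in both of its versions. We write $\vec\Lambda^+$ for the Moore--Penrose pseudoinverse of $\vec\Lambda$.

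\begin{prop}[Sharafutdinov \emph{et al.}]
\label{prop:main}
Consider the lossless model \eqref{eq:model} with symmetric susceptances and $M_j,D_j,T_j,X_j-X_j'>0$ for all $j$. For every equilibrium, linear stability is equivalent to each of the following pairs of conditions.
\begin{itemize}
\item[I.] (a) $\vec\Lambda$ is positive definite on $\Da$, and\\
 (b) $\vec H-\vec X^{-1}+\vec A\vec\Lambda^+\vec A^\top$ is negative definite.
\item[II.] (a) $\vec H-\vec X^{-1}$ is negative definite, and\\
 (b) $\vec\Lambda+\vec A^\top(\vec H-\vec X^{-1})^{-1}\vec A$ is positive definite on $\Da$.
\end{itemize}
\end{prop}

\begin{proof}
Put $\vec R=\vec H-\vec X^{-1}$. By Lemma~\ref{lem:stab}, linear stability means that the form
\[
 q=\vec x^\top\vec\Xi\vec x
  =-\vec\xi^\top\vec\Lambda\vec\xi+2\vec\epsilon^\top\vec A\vec\xi+\vec\epsilon^\top\vec R\vec\epsilon
\]
is negative definite on $\Da\times\mathbb{R}^N$. Setting $\vec\epsilon=\vec 0$ or $\vec\xi=\vec 0$ shows that I(a) and II(a) are necessary. In each version we may thus assume (a) and complete the square.

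Under I(a), $\vec\Lambda^+$ is the inverse of $\vec\Lambda$ on $\Da$, and $\vec A^\top\vec\epsilon\in\Da$ because $\vec A\vec 1=\vec 0$. With $\vec\eta=\vec\xi-\vec\Lambda^+\vec A^\top\vec\epsilon\in\Da$,
\[
 q=-\vec\eta^\top\vec\Lambda\vec\eta
   +\vec\epsilon^\top(\vec R+\vec A\vec\Lambda^+\vec A^\top)\vec\epsilon .
\]
Under II(a), with $\vec\zeta=\vec\epsilon+\vec R^{-1}\vec A\vec\xi$,
\[
 q=\vec\zeta^\top\vec R\vec\zeta
   -\vec\xi^\top(\vec\Lambda+\vec A^\top\vec R^{-1}\vec A)\vec\xi .
\]
Both $(\vec\eta,\vec\epsilon)$ and $(\vec\xi,\vec\zeta)$ are linear coordinates on $\Da\times\mathbb{R}^N$. In each case the first term is negative definite in its own variable by (a). Hence $q$ is negative definite exactly when the second term is, which is condition (b).
\end{proof}

This completes the proof of the criterion. In the terminology of Ref.~\onlinecite{Shar18}, a failure of I(a) is a rotor-angle instability, a failure of II(a) is a voltage instability, and a failure of the conditions (b) alone is a mixed instability. By Lemma~\ref{lem:stab}(ii), each of them comes with a real nontrivial eigenvalue $\mu\ge0$.

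\section{Stability in two-bus systems}
\label{sec:example}

An example illustrates the criterion and shows why the original argument for necessity had to be replaced. Take two machines with equal parameters, opposite input powers and $B_{1,2}>0$. Consider an equilibrium with $E_1^\circ=E_2^\circ=E>0$, and put $\theta=\delta_1^\circ-\delta_2^\circ$ and $\vec d=(1,-1)^\top$. Then
\[
 \vec\Lambda=E^2B_{1,2}\cos\theta\;\vec d\vec d^\top,\quad
 \vec A=-EB_{1,2}\sin\theta\;\vec 1\vec d^\top .
\]
Condition I(a) reads $\cos\theta>0$. If it holds, then
\[
 \vec A\vec\Lambda^+\vec A^\top=B_{1,2}\frac{\sin^2\theta}{\cos\theta}\;\vec 1\vec 1^\top ,
\]
and the largest eigenvalue of the matrix in I(b) belongs to the eigenvector $\vec 1$. The equilibrium is thus linearly stable if and only if $\cos\theta>0$ and
\begin{equation}
 \frac{1}{X-X'}-B_{1,1}>B_{1,2}\,\frac{1+\sin^2\theta}{\cos\theta}.
 \label{eq:twobus}
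\end{equation}

Now choose $B_{1,1}=-0.8$, $B_{1,2}=X-X'=E^f=M=1$, $D=0.2$ and $T=2$, as in Ref.~\onlinecite{Shar18}. At zero input power there is an equilibrium with $\theta=0$ and $E=5/4$, and it is stable by \eqref{eq:twobus}. Yet the vector $\vec z=(\vec d,-\vec d,\vec 0)$ satisfies $\vec 1^\top\vec\xi=0$ and
\[
 \vec J\vec z=(-\vec d,\,-2.925\,\vec d,\,\vec 0),\qquad
 \vec z^\top\vec J\vec z=3.85>0 .
\]
So the Jacobian of a stable equilibrium need not be negative definite on the hyperplane $\vec 1^\top\vec\xi=0$. The last step in the proof of Lemma~2 of Ref.~\onlinecite{Shar18} assumes that it is. The statement of that lemma is nevertheless correct, being the equivalence of (i) and (iii) above.

\section{Conclusion and Outlook}
\label{sec:conclusion}

We have proved the stability criterion of Ref.~\onlinecite{Shar18} for every equilibrium of the lossless third-order model with positive machine parameters. Conservation of momentum isolates the nontrivial eigenvalues. A Rayleigh quotient and a continuity argument on the real axis tie them to the definiteness of $\vec\Xi$, and completing a square gives each version of the criterion.

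The proof relies on symmetry in two places. The numerator of \eqref{eq:rayleigh} is real because $\vec\Xi$ is symmetric, which fails in general when the lines have losses. The necessity argument also uses that $\vec Z(s)$ is symmetric for real $s$. The longer homotopy argument of Ref.~\onlinecite{Baci26} does without this second property and also counts the unstable modes. It would be interesting to know whether an equally short proof exists in that generality.

\end{document}
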